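# On the Possible Rates of a Transformation-Based Regression Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact order of the risk of the two-stage estimator analysed by Kim and Park (1996) when the regression function is infinitely differentiable and either is not monotone or has $d\ge2$ arguments. The loss is truncated integrated squared error over a band of levels, each attained at a noncritical point, and the bandwidths obey polynomial size conditions. For a uniform design, or a known design with inverse density weights, the optimal exponent of $1/n$ is $4/(d+4)$, $8/(d+8)$, $(4d+4)/(5d+4)$ or, as a limit, $1$. Differential equations for the regression function decide which occurs.

**Key Words:** Local linear regression; Recalibration; Curse of dimensionality; Isoparametric function.

## 1. INTRODUCTION

Several devices reduce the bias of a local linear smoother from second to fourth order in the bandwidth. One of the simplest, due to Park *et al.* (1997), regresses the responses again, this time on the fitted values of a pilot smooth. Kim and Park (1996) treated the version whose second-stage kernel weights are computed on the transformed scale. They proved fourth order bias for a monotone regression function $m$ of one variable. They also saw the method fail on a non-monotone data set, where it pooled distant regions of similar height.

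In two or more dimensions such pooling cannot be avoided, because the level sets of $m$ are hypersurfaces. Yet the second stage is a one-dimensional regression in every dimension, so it could be of great value. For which $m$ does it help, and by how much?

We answer this for smooth $m$, under the loss and the bandwidth conditions of Section 2. The pilot rate $n^{-4/(d+4)}$ can be beaten if and only if $\Delta m=\varphi(m)$ for some function $\varphi$. The necessity holds for every second stage, even one chosen with knowledge of $m$. For a uniform design there is a further gap: the part of the pilot bias which no second stage can remove has order two, order four or infinite order. In the last case the estimator converges faster than $n^{-4/5}$ in every dimension. This covers single-index and radial functions with links of nonzero derivative, although no direction or centre is estimated. All these are rates of a particular method, not minimax rates.

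Mammen, Rothe and Schienle (2012) gave general expansions for regression on an estimated covariate, in which a smoothed first-stage error appears. Here we need matching lower bounds, and we allow $m(X)$ to have atoms or an unbounded density. Regression on fitted values is now often called recalibration (e.g. Wüthrich and Ziegel, 2023). The error which it cannot remove is the grouping loss of Kull and Flach (2015), whose estimation was studied by Perez-Lebel, Le Morvan and Varoquaux (2023). We know of no earlier determination of its rate for a kernel smoother. Christie and Aston (2024) obtain dimension reduction from symmetry by estimating a symmetry group.

The geometric idea comes from heat conduction. Solutions of the heat equation with time-invariant level surfaces are isoparametric or have separated variables (Alessandrini, 1991, Sakaguchi, 1999, Magnanini and Marini, 2016). Our Theorem 2 uses a finite-order form of that alternative.

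Section 2 describes the estimator, the results and some examples. The proofs are in Section 3.

## 2. THE ESTIMATOR

We observe independent and identically distributed pairs with

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $X_i\in\mathbb R^d$ has density $f$. Let $\Omega$ be a bounded connected open set, $w$ a weight function and $K_b(z)=b^{-d}K(z/b)$. The pilot $\hat m_b(x)$ is the intercept $a_0$ in the minimiser of

$$\sum_{i=1}^n\{Y_i-a_0-a_1^T(X_i-x)\}^2w(X_i)K_b(X_i-x).\tag{2.1}$$

The ordinary choice is $w\equiv1$. We call the design *balanced* if $wf$ is constant near $\bar\Omega$. Thus a uniform design with $w\equiv1$ is balanced, and so is any known design with $w=1/f$.

Put $\hat t=\hat m_b(x)$, and let $\hat t_i$ be the pilot at $X_i$ computed without $(X_i,Y_i)$. The final estimator $\hat m_{b,h}(x)$ is the intercept in the minimiser of

$$\sum_{i:X_i\in\Omega}\{Y_i-a_0-a_1(\hat t_i-\hat t)\}^2L\{(\hat t_i-\hat t)/h\}.$$

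Observations outside $\Omega$ enter only the pilot, which therefore has no boundary effects on $\Omega$. Either estimator is set to zero if its minimiser is not unique.

A point is *regular* if $\nabla m\ne0$ there. Fix an open interval $J$ of levels and a number $\delta>0$. Our assumptions are as follows.

(i) $\epsilon_i$ is independent of $X_i$, with mean zero, variance $\sigma^2>0$ and all moments finite.

(ii) Near $\bar\Omega$, the functions $m,f,w$ are infinitely differentiable and $f,w$ are positive.

(iii) Each level in $J$ is attained by $m$ at a regular point of $\Omega$, and some level in $J$ is attained at two such points.

(iv) $K$ and $L$ are infinitely differentiable probability densities supported in the unit balls of $\mathbb R^d$ and $\mathbb R$. Also, $K$ is radial, $L$ is symmetric and $L(0)>0$.

(v) $b\le n^{-\delta}$ and $nb^{d+2}\ge n^\delta$.

(vi) $h\to0$ and $nb^dh^4\ge n^\delta$.

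The second half of (iii) follows from the first when $d\ge2$. When $d=1$ it excludes the monotone case of Kim and Park. Critical points and flat regions are allowed.

Let $B=\{x\in\Omega:m(x)\in J\}$. For a compact interval $I\subset J$ define $B_I$ likewise, and put $\|u\|^2=\int_{B_I}u^2f$. We study

$$R_n=E\min\{1,\|\hat m_{b,h}-m\|^2\},\qquad Q_n=E\min\{1,\inf_g\|g(\hat m_b)-m\|^2\}.$$

The infimum is over all Borel functions and is inside the expectation. Hence $Q_n$ bounds from below the risk of every second stage, and in particular $Q_n\le R_n$. The truncation at one guards against rare, nearly singular fits.

Let $m_b(x)$ be the intercept obtained by minimising the expectation of (2.1). Lemma 1 gives an expansion

$$m_b\sim m+b^2\beta_1+b^4\beta_2+\cdots.$$

Let $k$ be the first $j$ for which $\beta_j$ is not a function of $m$ on $B$. Let $l$ be the first $j$ for which $\beta_j$ is not an affine function of $m$ on $B$. Then $1\le l\le k\le\infty$, and we read $b^\infty$ as zero.

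**Theorem 1.** Assume (i)–(iv). The following statements hold as $n\to\infty$, for every sufficiently large compact interval $I\subset J$.

(a) Under (v),
$$Q_n\asymp b^{4k}+(nb^d)^{-1}.$$

(b) Under (v) and (vi),
$$R_n\asymp b^{4k}+b^{4l}h^4+(nb^d)^{-1}+(nh)^{-1}.\tag{2.2}$$

(c) If $nb^d\ge n^\delta$ and $nb^{d+4}\le1$, then $Q_n\ge n^{-\varepsilon}(nb^d)^{-1}$ for each $\varepsilon>0$ and all large $n$.

**Theorem 2.** Assume (i)–(iv). Then $k=1$ if and only if $\Delta m$ is not a function of $m$ on $B$. Otherwise $\Delta m=\varphi(m)$ on $B$ with $\varphi\in C^\infty(J)$. For a balanced design exactly one of the following cases holds. The last column is the best order of $R_n$ under (v) and (vi), with $I$ as in Theorem 1.

| Case | Condition on $B$ | $(k,l)$ | Best order |
|---|---|---|---|
| I | $\Delta m$ is not a function of $m$ | $(1,1)$ | $n^{-4/(d+4)}$ |
| II | $\Delta m=\varphi(m)$, and $\varphi''(m)\lvert\nabla m\rvert^2$ is not a function of $m$ | $(2,1)$ | $n^{-8/(d+8)}$ |
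| III | $\Delta m=\varphi(m)$, $\varphi$ is not affine, and $\varphi''(m)\lvert\nabla m\rvert^2$ is a function of $m$ | $(\infty,1)$ | $n^{-(4d+4)/(5d+4)}$ |
| IV | $\Delta m$ is an affine function of $m$ | $(\infty,\infty)$ | $n^{-1+\varepsilon}$, any small $\varepsilon>0$ |

In case III with $d\ge2$, let $B'$ be a component of $B$ such that $\varphi$ is not affine on $m(B')$. Then, in $B'$, $m$ is locally constant along a family of parallel hyperplanes, concentric spheres or coaxial spherical cylinders.

In cases I and II no other second stage gives a better order, for any $b\le n^{-\delta}$ with $nb^d\ge n^\delta$. To see this, apply Theorem 1(a) when $nb^{d+3}\ge1$ and Theorem 1(c) otherwise. In case III, optimality is asserted only for $\hat m_{b,h}$ and only within (v) and (vi).

We end the section with examples. For $d=1$ one has $\varphi''(m)=(m^{iv}m'-m''m''')/(m')^3$. The bias found by Kim and Park is therefore $-\frac14\mu_2(K)\mu_2(L)b^2h^2\varphi''(m)$, where $\mu_2$ denotes the second moment. Monotonicity guarantees that $\varphi$ exists, but it is not necessary. On $(-2,2)$, the functions $x^3-x$, $e^{-x^2}$ and $\sin 2x$ give cases I, III and IV with $J=(0.1,0.3)$.

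For $d\ge2$ all four cases occur.

- Case I contains $x_1^3+x_2$.
- Case II contains $\log(\sqrt2\cosh x_2+\cos x_1)$, taken from Stuart (1967). Here $\Delta m=e^{-2m}$ and $|\nabla m|^2=1-2e^{-m}\cos x_1-e^{-2m}$.
- Case III contains $F(a^Tx)$ and $F(|x-x_0|^2)$ with $F'\neq0$, unless they fall in case IV.
- Case IV contains nonconstant quadratics and harmonic functions, and $\sin x_1\sin x_2$.

Finally, for any design, one flat region at a level in $J$ forces $k=1$; see the end of Section 3. This is consistent with the trouble that Kim and Park met in the motorcycle data.

## 3. LEMMAS AND PROOFS

Assumptions (i)–(iv) are in force and $n$ is large. Positive constants $c,C$ do not depend on $n$. Write $\tau=(nb^d)^{-1/2}$, $P(z)=(1,z^T)^T$, and $e$ for a first unit vector. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. By the Cauchy–Schwarz inequality, such an event can be ignored in the second moment of a variable whose fourth moment grows at most polynomially.

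**Lemma 1.** *(Expansion of $m_b$.)* There are smooth functions $\beta_j$ such that, for every $r$,
$$m_b=m+\sum_{1\le j<r}b^{2j}\beta_j+O(b^{2r})$$
in $C^1(\bar\Omega)$. They vanish wherever $m$ is locally constant. With $c_j=\int z_1^{2j}K/(2j)!>0$, we have $\beta_1=c_1\Delta m$. For a balanced design, $\beta_j=c_j\Delta^jm$ for all $j$.

**Proof.** We have $m_b=e^T\theta$, where $\theta=S^{-1}V$ and
$$S(x)=\int (KPP^T)(z)\,(wf)(x+bz)\,dz,\qquad V(x)=\int (KP)(z)\,(wfm)(x+bz)\,dz.$$
These are smooth in $(b,x)$, and $S$ is invertible at $b=0$. The substitution $z\to-z$ shows that $m_b$ is even in $b$, which gives the expansion. The fit reproduces affine functions. So the $\beta_j$ vanish where $m$ is locally constant, and the quadratic Taylor term of $m$ gives the familiar $\beta_1$ (Ruppert and Wand, 1994).

If $wf$ is constant, then $S$ is diagonal and $m_b=K_b*m$. Taylor's theorem and the identity $\int(a^Tz)^{2j}K=|a|^{2j}\int z_1^{2j}K$ give the last assertion. ∎

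**Lemma 2.** *(Functions of $m$.)* Suppose that $\beta_j$ agrees at any two regular points of $B$ on the same level. Then $\beta_j=\varphi_j(m)$ throughout $B$, with $\varphi_j\in C^\infty(J)$.

**Proof.** By (iii), the regular points define $\varphi_j$ on all of $J$. It is smooth because $m$ is a local coordinate at a regular point. By continuity the identity holds on the closure, in $B$, of the regular points.

The rest of $B$ is open. On any component of it, $m$ equals a constant $s$ and $\beta_j=0$. Since $\Omega$ is connected, the component has a boundary point in $\Omega$. That point has level $s$ and lies in the closure just mentioned. Hence $\varphi_j(s)=0$, as required. ∎

We can now undo the removable part of the bias. Assume (v). Put $r=k$ if $k<\infty$. Otherwise fix $r$ so large that $b^{2r}\le n^{-1/2}$, and that $r>l$ if $l$ is finite. Write $\rho=b^{2r}$, so that $\rho^2+\tau^2\asymp b^{4k}+\tau^2$. The function $s+\sum_{j<r}b^{2j}\varphi_j(s)$ is increasing near $I$. Let $g_b$ be its inverse. Uniformly for levels in a fixed neighbourhood of $I$,
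$$g_b(m_b)=m+O(\rho),\qquad g_b'=1+o(1).\tag{3.1}$$
If $l=k$, then $g_b$ is affine. If $l<k$, differentiating the inverse gives
$$g_b''=-b^{2l}\{\varphi_l''+o(1)\}.\tag{3.2}$$

From now on $t=m_b(x)$ and $t_i=m_b(X_i)$. With $z_j=(X_j-x)/b$, define
$$\psi_j(x)=e^TS^{-1}P(z_j)\,w(X_j)K_b(X_j-x)\{Y_j-P(z_j)^T\theta\},\qquad \xi(x)=n^{-1}\sum_j\psi_j(x).$$
Then $E\psi_j(x)=0$, $E|\psi_j(x)|^q=O(b^{-d(q-1)})$, and $\psi_j(x)=0$ unless $|X_j-x|<b$. The coefficient of $\epsilon_j$ in $\psi_j(x)$ has mean one and vanishes outside an event of probability $O(b^d)$. Hence $E\xi(x)^2\asymp\tau^2$. Values of $\xi$ at points more than $2b$ apart are uncorrelated.

**Lemma 3.** *(Approximation of $\hat m_b$ and $\hat t_i$.)* Let $b\to0$, $nb^d\ge n^\delta$ and $0<\eta<\delta/8$. On an event $\mathcal E$ with negligible complement, uniformly in $x\in\bar\Omega$ and in $i$ with $X_i\in\Omega$,
$$\hat m_b-m_b=\xi+O(n^\eta\tau^2)=O(n^\eta\tau),\qquad \nabla(\hat m_b-m_b)=O(n^\eta\tau/b),$$
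$$\hat t_i-t_i=n^{-1}\sum_{j\ne i}\psi_j(X_i)+O(n^\eta\tau^2)=O(n^\eta\tau).$$
On $\mathcal E$, replacing one $\epsilon_j$ by zero changes $\hat t_i$ by $O(n^\eta\tau^2)1\{|X_i-X_j|\le b\}$.

**Proof.** We have $\hat m_b-m_b=e^T\hat S^{-1}U$, where $\hat S$ is the sample version of $S$ and
$$U=n^{-1}\sum_jP(z_j)w(X_j)K_b(X_j-x)\{Y_j-P(z_j)^T\theta\}.$$
Each entry of $U$ or $\hat S-S$ is an average of independent centred variables with $q$th absolute moments $O(b^{-d(q-1)})$. This remains true after applying any fixed power of $b\nabla$. By Rosenthal's inequality these averages have $q$th moments $O(\tau^q)$ for $q\ge2$.

Cover $\bar\Omega$ by $O(b^{-d})=O(n)$ balls of radius $b$, and apply Sobolev's inequality on each with $q>d$. The suprema of the averages then have $q$th moments $O(n\tau^q)$. As $q$ is arbitrary, the suprema are $O(n^{\eta/2}\tau)$ outside a negligible event. Expanding $\hat S^{-1}$ gives the first line.

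We may also assume $\max_j|\epsilon_j|\le n^{\eta/2}$. Deleting an observation, or setting an error to zero, then changes $\hat S$ and $U$ by $O(n^{\eta/2}\tau^2)$. It changes nothing farther than $b$ from that observation. The other assertions follow. ∎

In particular,
$$E1_{\mathcal E}(\hat t-t)^2\le C\tau^2,\qquad E1_{\mathcal E}1\{X_i\in\Omega\}(\hat t_i-t_i)^2\le C\tau^2.\tag{3.3}$$

By Lemma 2 if $k<\infty$, and by (iii) otherwise, there are distinct regular points $y_1,y_2\in B$ on a common level $s_0$, with $\beta_k(y_1)\ne\beta_k(y_2)$ if $k<\infty$. "Sufficiently large" in Theorem 1 means that the interior of $I$ contains $s_0$ and, if $l<k$, a point where $\varphi_l''\ne0$.

**Lemma 4.** *(Lower bounds for an arbitrary second stage.)* Under (v), $Q_n\ge c(b^{4k}+\tau^2)$. Under the conditions of Theorem 1(c), $Q_n\ge n^{-\varepsilon}\tau^2$.

**Proof.** Parametrise small disjoint compact neighbourhoods of $y_1,y_2$ in $B_I$ by diffeomorphisms $\Gamma_j(s,v)$ with $m(\Gamma_j(s,v))=s$. Here $|s-s_0|\le a$, and $v$ ranges over a ball in $\mathbb R^{d-1}$; omit $v$ if $d=1$. Put $T_j(s)=\hat m_b(\Gamma_j(s,v))$. For every $g$,
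$$\|g(\hat m_b)-m\|^2\ge c\sum_{j=1}^2\iint\{g(T_j(s))-s\}^2\,ds\,dv.\tag{3.4}$$

Assume (v). On $\mathcal E$ we have $T_j(s)-s\to0$ and $T_j'(s)\to1$ uniformly. For $|s-s_0|\le a/2$ there is thus a unique $s^*$ with $T_2(s^*)=T_1(s)$. Moreover $ds^*/ds\ge1/2$ and $|T_1(s)-T_2(s)|\le2|s^*-s|$. Since
$$(s^*-s)^2\le2\{g(T_1(s))-s\}^2+2\{g(T_2(s^*))-s^*\}^2,$$
inequality (3.4) gives, on $\mathcal E$,
$$\inf_g\|g(\hat m_b)-m\|^2\ge c\iint_{|s-s_0|\le a/2}(T_1-T_2)^2\,ds\,dv.$$
The right side is less than one, so truncation does not affect the bound. Now
$$T_1-T_2=\{m_b(\Gamma_1)-m_b(\Gamma_2)\}+\{\xi(\Gamma_1)-\xi(\Gamma_2)\}+o(\tau).$$
If $k<\infty$, the terms of order below $b^{2k}$ cancel in the first brace. Its modulus is then at least $cb^{2k}$, provided the neighbourhoods were chosen small enough. The second brace has mean zero and variance at least $c\tau^2$. This proves the first bound.

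For the second, note that $b^2\le\tau\to0$, and put $A=\lceil\tau/b\rceil$. Choose $C_0$ so that points of one chart whose levels differ by $C_0b$ are more than $2b$ apart. Given $u$ with $|u-s_0|\le a/2$, take $A$ consecutive intervals of length $C_0b$ immediately to the left of $u-\tau$. Let $\kappa_1$ count those with $T_1<u$ at the left end and $T_1>u$ at the right end. Define $\kappa_2$ in the same way from $T_2$ and $A$ intervals immediately to the right of $u+\tau$.

For a suitable $C$, an interval is counted on $\mathcal E$ whenever $\xi<-C\tau$ at its left end and $\xi>C\tau$ at its right end. Take one interval from each group. The four corresponding values of $\xi/\tau$ are uncorrelated, their variances are bounded above and away from zero, and their Lyapunov ratios are $O(\tau)$. By the central limit theorem both intervals are counted with probability at least $c$, uniformly. Therefore
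$$E1_{\mathcal E}\min(\kappa_1,\kappa_2)\ge A^{-1}E1_{\mathcal E}\kappa_1\kappa_2\ge cA.$$

On $\mathcal E$ we have $|T_j'|\le Cn^\eta A$. By the area formula, the right side of (3.4) is at least
$$\frac{c}{n^\eta A}\iint\sum_{j=1}^2\ \sum_{s:T_j(s)=u}\{g(u)-s\}^2\,du\,dv.$$
If $g(u)\ge u$, then $\kappa_1$ of the summands are at least $\tau^2$. Otherwise $\kappa_2$ of them are. Taking expectations gives $Q_n\ge cn^{-\eta}\tau^2$, and we may choose $\eta<\varepsilon$. ∎

For the second stage assume (v) and (vi), so that
$$\zeta=n^\eta\tau/h^2\to0.$$
Sums over $i$ are now restricted to $X_i\in\Omega$. Let $\nu$ be the image under $m_b$ of the measure $f\,dx$ on $\Omega$. Let $p(u)=(1,u)^T$ and, with $u=(s-t)/h$, put
$$M(t)=\int L(u)p(u)p(u)^T\nu(ds),\qquad N(t)=\int L(u)p(u)u^2\,\nu(ds),$$
$$\Lambda(t)=e^TM(t)^{-1}e,\qquad\gamma(t)=e^TM(t)^{-1}N(t).$$
Define $\hat M,\hat N,\hat\gamma$ by replacing the integrals with $n^{-1}\sum_i$ and $u$ with $u_i=(\hat t_i-\hat t)/h$. Then
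$$\hat m_{b,h}(x)=\sum_i\omega_iY_i,\qquad\omega_i=n^{-1}e^T\hat M^{-1}p(u_i)L(u_i).$$
The weights satisfy $\sum\omega_i=1$, $\sum\omega_iu_i=0$ and $\sum\omega_iu_i^2=\hat\gamma$.

By (iii), finitely many charts about regular points cover all levels in a neighbourhood of $I$. Since $m_b\to m$ in $C^1$, it follows that on this neighbourhood
$$\nu(ds)\ge c\,ds,\qquad\lambda_{\min}(M)\ge ch.\tag{3.5}$$
No upper bound for the density of $\nu$ will be used.

**Lemma 5.** *(The second-stage weights.)* We have
$$\int_{B_I}\Lambda(t)\,\nu[t-h,t+h]\,f\,dx\le C,\qquad\int_{B_I}\Lambda(t)f\,dx\le C/h,\tag{3.6}$$
and $\|\gamma\|\le C$. After removing a negligible event from $\mathcal E$, the following hold on $\mathcal E$.

(a) For $x\in B_I$ and any vectors $y,\hat y$,
$$|e^T\hat M^{-1}\hat y-e^TM^{-1}y|^2\le C\Lambda\{\zeta^2y^TM^{-1}y+h^{-1}|\hat y-y|^2\}.$$

(b) If $|a_i(x)|\le\bar a_i$ whenever $x\in B_I$ and $L(u_i)\ne0$, then $\|\sum\omega_ia_i\|^2\le Cn^{-1}\sum\bar a_i^2$.

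(c) $\|\hat\gamma-\gamma\|\le C\zeta$.

**Proof.** Note that $\Lambda(t)$ is the supremum of $q(t)^2/\int q(s)^2L\{(s-t)/h\}\nu(ds)$ over nonzero affine functions $q$. Choose $a>0$ with $L\ge L(0)/2$ on $[-a,a]$. Let $H$ be an interval of length $ah$ near $I$, and let $q_0,q_1$ be an orthonormal basis of the affine functions in $L^2(H,\nu)$. On $H$ we have $\Lambda\le2(q_0^2+q_1^2)/L(0)$, whence $\int_H\Lambda\,d\nu\le4/L(0)$. Consequently
$$\sup_s\int_{B_I}\Lambda(t)1\{|t-s|\le2h\}f\,dx\le C.\tag{3.7}$$
Integrating over $\nu(ds)$ gives the first part of (3.6), and (3.5) gives the second. Bessel's inequality gives $N^TM^{-1}N\le C\nu[t-h,t+h]$. Since $\gamma^2\le\Lambda N^TM^{-1}N$, we get $\|\gamma\|\le C$.

Replacing $\hat t_i,\hat t$ by $t_i,t$ changes $\hat M$ and $\hat N$ by $O(n^\eta\tau/h)=O(\zeta h)$. The integrands have total variation bounded independently of $t$ and $h$. By the Dvoretzky–Kiefer–Wolfowitz inequality, passing from the empirical measure of the $t_i$ to $\nu$ therefore costs $O(n^{\eta-1/2})=O(\zeta h)$, outside a negligible event. With (3.5) this gives
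$$M^{-1/2}\hat MM^{-1/2}=\mathrm{Id}+O(\zeta),\qquad\hat N-N=O(\zeta h).$$
Part (a) follows because $|M^{-1/2}e|^2=\Lambda$. Part (c) follows from (a) and (3.6).

For (b), the Cauchy–Schwarz inequality gives
$$\Big(\sum\omega_ia_i\Big)^2\le e^T\hat M^{-1}e\;n^{-1}\sum L(u_i)a_i^2\le C\Lambda(t)\,n^{-1}\sum\bar a_i^2\,1\{|t_i-t|\le2h\}.$$
Now integrate and apply (3.7). ∎

Define
$$Z(s)=n^{-1}\sum_i(Lp)\{(t_i-s)/h\}\epsilon_i,\qquad W(x)=e^TM(t)^{-1}Z(t).$$
Let $\hat Z(s)$ be $Z(s)$ with $\hat t_i$ in place of $t_i$.

**Lemma 6.** *(Approximation of the stochastic term.)* We have $EW(x)=0$, $E\|W\|^2\asymp(nh)^{-1}$ and
$$E1_{\mathcal E}\Big\|\sum\omega_i\epsilon_i-W\Big\|^2\le C\zeta^2(nh)^{-1}.$$

**Proof.** The vector $Z(t)$ is centred, and its covariance matrix is at most $Cn^{-1}M(t)$. Hence $EW^2\le C\Lambda/n$ and $EZ^TM^{-1}Z\le C/n$. The upper bound for $E\|W\|^2$ follows from (3.6).

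The function $e^TM^{-1}(Lp)\{(s-t)/h\}$ of $s$ has $\nu$-integral one and is supported in $[t-h,t+h]$. Thus $EW^2\ge\sigma^2/(n\,\nu[t-h,t+h])$. Let $I'$ be a compact interval interior to $I$. Since $\int\nu[s-h,s+h]\,ds\le2h$, (3.5) and the Cauchy–Schwarz inequality give
$$E\|W\|^2\ge\frac cn\int_{I'}\frac{ds}{\nu[s-h,s+h]}\ge\frac{c|I'|^2}{2nh}.$$

For the approximation we use a standard device for deleted estimates (cf. Rogers and Wagner, 1978). Fix $s$ and a smooth compactly supported function $F$. Put
$$F_i=F\{(\hat t_i-s)/h\}-F\{(t_i-s)/h\}$$
if $X_i\in\Omega$, and $F_i=0$ otherwise. These variables are bounded, and $F_i$ does not involve $\epsilon_i$. Let $F_i^j$ be $F_i$ with $\epsilon_j$ set to zero. For $i\ne j$,
$$E\epsilon_i\epsilon_jF_iF_j=E\epsilon_i\epsilon_j(F_i-F_i^j)(F_j-F_j^i),$$
because each of the three added terms contains a centred error independent of its other factors. Therefore, by Lemma 3,
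$$
\begin{aligned}
E\Big(\sum\epsilon_iF_i\Big)^2&\le\sigma^2\sum_iEF_i^2+\sigma^2\sum_{i\ne j}E(F_i-F_i^j)^2\\
&\le Cn(n^\eta\tau/h)^2+Cn^2b^d(n^\eta\tau^2/h)^2\le Cn\zeta^2h^2.
\end{aligned}
$$

Apply this to the components of $Lp$ and of its derivative. With $G=\hat Z-Z$ we obtain
$$E\sup_{|s-t|\le h}|G(s)|^2\le\frac Ch\int_{t-h}^{t+h}E(|G|^2+h^2|G'|^2)\,ds\le C\zeta^2h^2/n.$$
On $\mathcal E$ we have $|\hat t-t|\le r_n=C\zeta h^2$. Also $E|Z'(s)|^2\le C/(nh^2)$. Hence
$$E1_{\mathcal E}|Z(\hat t)-Z(t)|^2\le r_n\int_{t-r_n}^{t+r_n}E|Z'|^2\,ds\le C\zeta^2h^2/n.$$
Lemma 5(a), with $\hat y=\hat Z(\hat t)$ and $y=Z(t)$, now gives $E1_{\mathcal E}(\sum\omega_i\epsilon_i-W)^2\le C\zeta^2\Lambda/n$. Integration and (3.6) finish the proof. ∎

Put $D=0$ if $l=k$, and otherwise
$$D(x)=-\tfrac12b^{2l}h^2\varphi_l''(t)\gamma(t).$$

**Lemma 7.** *(Order of the second-stage bias.)* If $l<k$, then $\|D\|\asymp b^{2l}h^2$.

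**Proof.** The upper bound follows from Lemma 5. The critical values of $m$ on $\bar\Omega$ form a compact null set, by Sard's theorem. So there is a nondegenerate compact interval $I'$, interior to $I$, which contains no critical value and no zero of $\varphi_l''$.

Near $I'$ the measure $\nu$ has a density $q_b$, which converges in $L^1$ to the density $q_0\ge c$ obtained with $m$ in place of $m_b$. Indeed, the relevant part of $\bar\Omega$ is covered by finitely many boxes in which $m_b$ can replace one coordinate, and these coordinate maps converge in $C^1$. For a continuous function with compact support in a box, the image densities converge by the change of variables formula. Taking images is a contraction in $L^1$, so a partition of unity and approximation extend the convergence to $f1_\Omega$.

By continuity of translation in $L^1$,
$$\int_{I'}\int_{-1}^1|q_b(s+hu)-q_0(s)|\,du\,ds\to0.$$
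Thus $M/h\to q_0\,\mathrm{diag}(1,\mu_2(L))$ and $N/h\to q_0\,(\mu_2(L),0)^T$ in Lebesgue measure on $I'$. It follows that $\gamma\to\mu_2(L)>0$ in measure there. The lower bound now comes from (3.5). ∎

**Proposition.** Under (v) and (vi),
$$E1_{\mathcal E}\|\hat m_{b,h}-m-D-W\|^2\le C(\rho^2+\tau^2)+o\{\|D\|^2+(nh)^{-1}\}.$$

**Proof.** On $\mathcal E$, for $x\in B_I$, only points with $|m(X_i)-m(x)|=o(1)$ receive weight. Hence (3.1) and (3.2) apply to them. Write $\hat m_{b,h}(x)-m(x)$ as
$$\{g_b(\hat t)-m(x)\}+\sum\omega_i\{m(X_i)-g_b(\hat t_i)\}+\Big\{\sum\omega_ig_b(\hat t_i)-g_b(\hat t)\Big\}+\sum\omega_i\epsilon_i.$$
By (3.1), the first brace is $O(\rho+|\hat t-t|)$ and the second is $O(\rho+|\hat t_i-t_i|)$. By (3.3) and Lemma 5(b), the first two terms contribute $O(\rho^2+\tau^2)$.

The third term vanishes if $l=k$, since $g_b$ is then affine. If $l<k$, Taylor's theorem and (3.2) show that it equals
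$$-\tfrac12b^{2l}h^2\Big\{\varphi_l''(t)\hat\gamma+\sum\omega_ia_i\Big\},$$
with $a_i=o(1)$ uniformly. By Lemmas 5(b), 5(c) and 7, its distance from $D$ is $o(\|D\|)$. Lemma 6 deals with the fourth term. ∎

**Proof of Theorem 1.** Taking $g=g_b$ and using (3.1) and (3.3) gives $Q_n\le C(\rho^2+\tau^2)$. Together with Lemma 4, this proves (a) and (c).

The upper bound in (b) follows from the Proposition and Lemmas 6 and 7. For the lower bound we may assume $n^{-1}\sum\epsilon_i^2\le2\sigma^2$ on $\mathcal E$. By Lemma 5(b), $\|\hat m_{b,h}-m\|$ is then bounded on $\mathcal E$, so
$$E1_{\mathcal E}\|\hat m_{b,h}-m\|^2\le CR_n.$$
Since $D$ is deterministic and $W$ is centred, $E\|D+W\|^2=\|D\|^2+E\|W\|^2$. The Proposition and Lemma 6 therefore give
$$\|D\|^2+(nh)^{-1}\le C(R_n+\rho^2+\tau^2).$$
By part (a), $\rho^2+\tau^2\asymp b^{4k}+\tau^2\asymp Q_n\le R_n$. Finally, $b^{4l}h^4$ is of order $\|D\|^2$ if $l<k$, and is at most $b^{4k}$ if $l=k$. Every term of (2.2) is thus $O(R_n)$. ∎

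Two classical results are needed for the geometric assertion.

- If $\nabla u\ne0$, and $|\nabla u|^2$ and $\Delta u$ are smooth functions of $u$, then locally the level surfaces of $u$ are pieces of parallel hyperplanes, concentric spheres or coaxial spherical cylinders (Levi-Civita, 1937, Segre, 1938).
- If $\Delta u=qu$ on a connected open set, with $q$ locally bounded, and $u$ vanishes on a nonempty open subset, then $u\equiv0$ (Aronszajn, 1957).

**Proof of Theorem 2.** The assertions for a general design follow from $\beta_1=c_1\Delta m$ and Lemma 2. Let the design be balanced, so that $\beta_j=c_j\Delta^jm$, and suppose $\Delta m=\varphi(m)$. If $\varphi$ is affine, every $\Delta^jm$ is affine in $m$, which gives case IV. Otherwise $l=1$, and
$$\Delta^2m=\varphi'(m)\varphi(m)+\varphi''(m)|\nabla m|^2.$$
This gives $k=2$ in case II.

In case III let $J_1=\{\varphi''\ne0\}$, and let $J_0$ be the interior of $J\setminus J_1$. On levels in $J_1$ we have $|\nabla m|^2=\chi(m)$, and $\chi$ is smooth by (iii). There $\Delta F(m)=(F''\chi+F'\varphi)(m)$ for every smooth $F$. By induction, each $\Delta^jm$ is a function of $m$ on these levels. The same is true on each component of $J_0$, where $\varphi$ is affine.

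The set $J_0\cup J_1$ is dense in $J$. Two regular points on a common level are therefore limits of pairs of points on common levels in $J_0\cup J_1$. So $\Delta^jm$ agrees at the two points. Lemma 2 now gives $k=\infty$.

It remains to minimise (2.2). The following bandwidths attain the tabulated orders and satisfy (v) and (vi) for a sufficiently small $\delta$:

- in case I, $b=n^{-1/(d+4)}$ and $h=b^{1/2}$;
- in case II, $b=h=n^{-1/(d+8)}$;
- in case III, $b=n^{-1/(5d+4)}$ and $h=b^d$;
- in case IV, $b=h=n^{-\varepsilon/d}$.

In cases I and II the terms $b^{4k}+(nb^d)^{-1}$ show that no better order is possible. In case IV, $R_n\ge c/n$. In case III, (2.2) implies $b^d\ge c/(nR_n)$ and $h\ge c/(nR_n)$. Hence
$$R_n\ge cb^4h^4\ge c(nR_n)^{-4-4/d},$$
which is the stated bound.

Now let $B'$ be as in the theorem. By Sard's theorem it contains a regular point with level in $J_1$. Near that point the level surfaces belong to one of the three families of Levi-Civita and Segre. Let $\mathcal D$ be any infinitesimal rigid motion tangent to all members of this family. It commutes with $\Delta$, so
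$$\Delta(\mathcal Dm)=\varphi'(m)\,\mathcal Dm\quad\text{on }B'.$$
Since $\mathcal Dm$ vanishes on an open subset, it vanishes on $B'$. These motions span the tangent spaces of the members of the family, and the last assertion follows. ∎

The same argument justifies the remark on flat regions in Section 2. Suppose that $k>1$ and that $m$ is constant on an open subset of $B$. Taking $\mathcal D=\partial/\partial x_j$ shows that $m$ is constant on a whole component of $B$. That component is then both open and closed in $\Omega$. Hence $m$ is constant on $\Omega$, contrary to (iii).
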